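# On the consistency threshold and minimax rates for Erlang mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yin et al. (2019) show that the iSCAD penalized MLEs of the weights, the scale and the order of an Erlang mixture are consistent. We ask how far such results can be made uniform. Consider untruncated mixtures with an unknown common scale and at most $m$ components, with shapes chosen from $1,\dots,K$. Here $m\ge2$ is fixed and $K$ exceeds a constant depending on $m$. We prove that the weights can be estimated uniformly consistently from $n$ observations if and only if $n/K^{2m}\to\infty$, and we find their minimax rate beyond this threshold. The minimax rate for the scale is $n^{-1/(2m)}$, regardless of $K$. When the nonzero weights are bounded below by a small constant, $n/K^{2m-1}\to\infty$ is necessary for estimating the order and $n/K^{2m}\to\infty$ is sufficient. For $m=2$ the latter is also necessary. A suitably tuned iSCAD estimator, with nonzero weights constrained to be at least the tuning parameter, attains the threshold and the rates up to logarithmic factors.

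*Keywords:* Erlang mixture; Minimax lower bound; Penalized maximum likelihood; Consistency; Gauss quadrature

## 1. Introduction

An Erlang mixture with candidate shapes $1,\dots,K$ has density

$$h(x;\alpha,\theta)=\sum_{k=1}^K\alpha_k\,g(x;k,\theta),\qquad g(x;k,\theta)=\frac{x^{k-1}e^{-x/\theta}}{\theta^k(k-1)!},\quad x>0. \tag{1.1}$$

Here $\theta>0$ is the common scale and $\alpha$ is a probability vector. The number of nonzero weights is the order. Such mixtures are a standard model for insurance losses. See Lee and Lin (2010) and Verbelen et al. (2015).

In practice one starts with many candidate shapes and keeps a few. Yin and Lin (2016) introduce the iSCAD penalty to make this selection. Yin et al. (2019) prove that the resulting estimators of the weights, the scale and the order are consistent. Consistency at a fixed mixture does not say how much data a given number of candidates requires, or how accurate any estimator can be.

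Minimax rates are known for several other mixture models. Chen (1995) and Heinrich and Kahn (2018) treat strongly identifiable families on a fixed compact parameter set. Gassiat and Naulet (2026) study the order of separated Gaussian mixtures. For gamma mixtures with free real shapes and separate scales, Ho and Nguyen (2015) show that polynomial rates can fail when two components share a scale and their shapes differ by one. Krishnamurthy et al. (2020) use generating functions to learn mixtures with integer parameters, without an unknown scale.

The closest work is that of Wu and Yang (2020) on $m$-component Gaussian mixtures with bounded means and an unknown common variance. They obtain the rate $n^{-1/(4m)}$ for the mixing distribution in Wasserstein distance, and $n^{-1/(2m)}$ for the variance. Neighbouring Erlang components with shapes near $K$ are about $K^{-1/2}$ standard deviations apart, so their rate suggests a threshold at $n\asymp K^{2m}$. However, their least favourable mixtures have freely placed atoms, while Erlang shapes must be integers. Their upper bounds do not apply either, since the Erlang means range over about $\sqrt K$ standard deviations.

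In this paper we show that $K^{2m}$ is indeed the threshold for the weights, and that beyond it the integer constraint produces rates of a different form. For $n\ge K^{2m}$ and $K$ larger than a constant, the minimax $\ell^1$ risk is of order

$$\max_{2\le r\le m}\left(\frac{K^{2m-2\lfloor r/2\rfloor}}{n}\right)^{1/(2r)}+\exp\{-\Theta(n/K^{2m})\}. \tag{1.2}$$

In particular, the risk falls from a constant to $O(K^{-1/3})$ while $n$ grows by only a factor of order $\log K$. The exponential term comes from a Gauss quadrature rule whose nodes are all integers. The $r$th term of the maximum comes from a run of $r$ consecutive shapes that imitates a change of scale.

Section 2 defines the parameter space and the estimators. Section 3 states and proves the results, including those for the scale and the order.

## 2. The parameter space and the estimators

Fix $m\ge2$. Positive constants $c,C$ depend only on $m$ unless stated otherwise, and may change from line to line.

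Let $\Phi_{m,K}$ be the set of pairs $(\alpha,\theta)$ in (1.1) of order at most $m$. Let $\Phi_{m,K}(w)$ be the subset on which every nonzero weight is at least $w$. We observe an i.i.d. sample $X_1,\dots,X_n$ from (1.1), without truncation. The loss for the weights is $\|\alpha-\alpha'\|_1$. The loss for the scale is the relative error

$$\delta(\theta,\theta')=1-\min(\theta/\theta',\theta'/\theta)=1-e^{-|\log(\theta/\theta')|},$$

which is a metric. We write $\rho^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$ and

$$\psi(d,K)=\max_{2\le r\le m}\big(K^{m-\lfloor r/2\rfloor}d\big)^{1/r}.$$

We use two estimators. The first is a minimum distance estimator in the sense of Deely and Kruse (1968). It is a point $(\check\alpha,\check\theta)\in\Phi_{m,K}$ whose distribution function minimizes the supremum distance to the empirical distribution function, to within $1/n$. It can be chosen measurably from a countable dense subset.

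The second uses the iSCAD penalty of Yin and Lin (2016). With tuning parameter $\lambda$, put $\tau=K/(K-\lambda)$ and

$$P_\lambda(x)=\lambda\left\{\log\frac{z+\lambda^{3/2}}{\lambda^{3/2}}-\frac{z^2}2+\Big(\tau\lambda-\frac1{\tau\lambda+\lambda^{3/2}}\Big)z\right\},\qquad z=\min(x,\tau\lambda).$$

The penalized MLE $(\hat\alpha,\hat\theta)$ maximizes

$$\sum_{i=1}^n\log h(X_i;\alpha,\theta)-n\sum_{k=1}^KP_\lambda(\alpha_k) \tag{2.1}$$

over $\theta>0$ and probability vectors with every $\alpha_k\in\{0\}\cup[\lambda,1]$. Yin et al. (2019) describe $\lambda$ as a lower bound for the weights, and we impose this as a constraint. This estimator uses neither $m$ nor $w$.

## 3. Main results and proofs

There are constants $K_0$ and $w_0>0$, depending only on $m$, for which the following hold. Infima are over all estimators.

**Theorem 3.1 (weights).** *Let $K\ge K_0$ and $R(n,K)=\inf_{\bar\alpha}\sup_{\Phi_{m,K}}E\|\bar\alpha-\alpha\|_1$. If $n\le K^{2m}$, then $R(n,K)\ge c$. If $n\ge K^{2m}$, then*

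$$c\big\{\psi(n^{-1/2},K)+e^{-Cn/K^{2m}}\big\}\le R(n,K)\le C\big\{\psi(n^{-1/2},K)+e^{-cn/K^{2m}}\big\}.$$

*Hence, for $K_n\ge K_0$, we have $R(n,K_n)\to0$ if and only if $n/K_n^{2m}\to\infty$.*

The $r$th term of $\psi(n^{-1/2},K)$ equals $K^{-1/2}(K^{2m}/n)^{1/(2r)}$ for even $r$, and $K^{-1/2}(K^{2m+1}/n)^{1/(2r)}$ for odd $r$. This gives the following regimes.

| Bound on the order | Sample size | $\psi(n^{-1/2},K)$ |
|---|---|---|
| $m=2$ | $n\ge K^4$ | $(K^2/n)^{1/4}$ |
| $m\ge3$ | $K^{2m}\le n\le K^{2m+1}$ | $(K^{2m-2}/n)^{1/6}$ |
| $m\ge3$ odd | $n\ge K^{2m+1}$ | $(K^{m+1}/n)^{1/(2m)}$ |
| $m\ge4$ even | $K^{2m+1}\le n\le K^{3m}$ | $(K^{m+2}/n)^{1/(2m-2)}$ |
| $m\ge4$ even | $n\ge K^{3m}$ | $(K^{m}/n)^{1/(2m)}$ |

**Theorem 3.2 (scale).** *For all $K\ge K_0$ and $n\ge1$,*

$$cn^{-1/(2m)}\le\inf_{\bar\theta}\sup_{\Phi_{m,K}}E\,\delta(\bar\theta,\theta)\le Cn^{-1/(2m)}.$$

**Theorem 3.3 (shapes and order).** *Fix $0<w\le w_0$ and let $K=K_n\ge K_0$. Call a quantity recoverable if some estimator equals it with probability tending to one, uniformly over $\Phi_{m,K}(w)$.*

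1. *The set of shapes $\operatorname{supp}\alpha$ is recoverable if and only if $n/K^{2m}\to\infty$.*
2. *The order is recoverable if $n/K^{2m}\to\infty$, and only if $n/K^{2m-1}\to\infty$.*
3. *For $m=2$, the order is recoverable if and only if $n/K^4\to\infty$.*

**Theorem 3.4 (the penalized MLE).** *Suppose $K=K_n\le n$, $\lambda\to0$ and $n\lambda\to\infty$. Put $d_n=\{\lambda\log(1/\lambda)\}^{1/2}$. The following hold with probability tending to one, uniformly over $\Phi_{m,K}$.*

1. *The order of $\hat\alpha$ is at most that of $\alpha$, and $\delta(\hat\theta,\theta)\le Cd_n^{1/m}$.*
2. *If $K^md_n\to0$, then $\|\hat\alpha-\alpha\|_1\le C\psi(d_n,K)$. In this case also $\operatorname{supp}\hat\alpha=\operatorname{supp}\alpha$ on $\Phi_{m,K}(w)$, for each fixed $w>0$.*

If $K^{2m}\log n=o(n)$, all these conditions hold when $n\lambda\to\infty$ slowly enough. Thus no estimator of the weights improves on the sample size needed by the penalized MLE by more than a factor of order $\log n$.

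### 3.1. Mixtures that are hard to distinguish

The first lemma turns a zero of high order into a pair of close Erlang mixtures.

**Lemma 3.5.** *Let $M\ge1$, $0\le t\le M$ and $1\le N\le2m$. Let $p(u)=\sum p_ju^j$ and $q(u)=\sum q_ju^j$ be nonzero polynomials of degree at most $2m$ with nonnegative coefficients. Suppose $p(1)\ge1/M$ and*

$$|q(u)e^{tu}-p(u)|\le\varepsilon|u-1|^Ne^{Mu},\qquad u\ge0. \tag{3.1}$$

*For integers $a\ge a_0(m,M)$, define densities*

$$h_p(x)\propto g(x;a,1)\,p(x/a),\qquad h_q(x)\propto g(x;a,1)\,q(x/a)e^{tx/a}.$$

*These are Erlang mixtures with scales $1$ and $(1-t/a)^{-1}$. Their weights at shape $a+j$ are within a factor $2$ of $p_j/p(1)$ and $q_j/q(1)$, respectively. Moreover,*

$$\rho^2(h_p,h_q)\le C(m,M)\,\varepsilon^2a^{-N}.$$

**Proof.** The function $g(x;a,1)x^je^{tx/a}$ is proportional to $g(x;a+j,(1-t/a)^{-1})$. Let $aU$ have density $g(\cdot\,;a,1)$. As $a\to\infty$,

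$$E[U^je^{sU}]=\frac{\Gamma(a+j)}{\Gamma(a)a^j}(1-s/a)^{-a-j}\longrightarrow e^s, \tag{3.2}$$

uniformly for bounded $s$ and bounded integers $j$ of either sign. This proves the assertions about scales and weights.

In any normed space, $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|x\|$. Also $(\sqrt v-\sqrt{v'})^2\le(v-v')^2/v$. Therefore

$$\rho^2(h_p,h_q)\le\frac4{Ep(U)}\,E\frac{\{q(U)e^{tU}-p(U)\}^2}{p(U)}.$$

Some coefficient $p_j$ is at least $1/\{(2m+1)M\}$, and $EU^j\ge1$. So the right side is at most $C(m,M)\varepsilon^2E[(U-1)^{2N}U^{-j}e^{2MU}]$. Since $U$ is a mean of $a$ standard exponentials, $E(U-1)^{4N}=O(a^{-2N})$. The Cauchy–Schwarz inequality and (3.2) finish the proof. ∎

Wu and Yang (2020) obtain lower bounds from Gauss quadrature. Here the nodes must be integers, so we fix them first and then look for a distribution that fits them.

**Lemma 3.6.** *Let $s\in\{m-1,m\}$. There are $t>0$ and nonzero polynomials $p,q$ with nonnegative coefficients such that:*

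- *the exponents occurring in $p$ are exactly $1,3,\dots,2m-1$;*
- *at most $s$ exponents occur in $q$, all among $0,2,\dots,2m$;*
- *$q(u)e^{tu}-p(u)$ has a zero of order at least $m+s$ at $u=1$.*

**Proof.** Let $\Omega(y)=\prod_{j=1}^m(y-2j+1)$, and let $Z_t$ be Poisson with mean $t\ge0$. Define

$$v_i(t)=\Big(E\big[(2i+Z_t)^l\,\Omega(2i+Z_t)\big]\Big)_{l=0}^{s-1}\in\mathbb R^s,\qquad i=0,\dots,m.$$

Let $V_t$ be the convex hull of these vectors and $\mathcal T=\{t\ge0:0\in V_t\}$. The $v_i$ are continuous, so $\mathcal T$ is closed.

Take $t\in\mathcal T$ and write $0=\sum_i\beta_iv_i(t)$ as a convex combination. Let $Y=2I+Z_t$, where $I$ is independent of $Z_t$ and $P(I=i)=\beta_i$. Then $E[\Omega(Y)Q(Y)]=0$ for every polynomial $Q$ of degree less than $s$. Let $\Lambda_1,\dots,\Lambda_m$ be the Lagrange basis polynomials for the nodes $1,3,\dots,2m-1$. Division by $\Omega$ gives

$$Ef(Y)=\sum_{j=1}^mp_{2j-1}f(2j-1)\quad\text{if }\deg f<m+s,\qquad p_{2j-1}:=E\Lambda_j(Y). \tag{3.3}$$

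Since $2m-2<m+s$, we may take $f=\Lambda_j^2$. Thus $p_{2j-1}=E\Lambda_j(Y)^2\ge0$. The inequality is strict if $t>0$, because $Y$ then has infinite support. Taking $f=1$ and $f(y)=y$ gives $t\le EY\le2m-1$. Hence $\mathcal T$ is compact.

Next, $0$ is an interior point of $V_0$. Otherwise some nonzero $Q$ of degree less than $s$ would satisfy $\Omega(2i)Q(2i)\ge0$ for all $i$. The signs of $\Omega(2i)$ alternate, so the terms of the identity

$$\sum_{i=0}^m(-1)^i\binom miQ(2i)=0$$

would be all nonnegative or all nonpositive. They would then all vanish, forcing $Q=0$.

The condition that $0$ is interior to $V_t$ is open in $t$. Consequently $t=\max\mathcal T$ is positive, and for this $t$ the origin belongs to $V_t$ but not to its interior. It is therefore a convex combination of vectors $v_i(t)$ lying in a hyperplane of dimension $s-1$. By Carathéodory's theorem, we may choose $\beta$ with at most $s$ nonzero entries.

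Put $q(u)=e^{-t}\sum_i\beta_iu^{2i}$ and $p(u)=\sum_jp_{2j-1}u^{2j-1}$. Then $q(u)e^{tu}=Eu^Y$. Applying (3.3) to falling factorials shows that the derivatives of $Eu^Y$ and $p(u)$ at $1$ agree through order $m+s-1$. ∎

The next construction gives the terms of $\psi$.

**Lemma 3.7.** *Let $2\le r\le m$ and $N=2m-2\lfloor r/2\rfloor$. There is $t_0\in(0,1]$, depending only on $m$, with the following property. For $0<t\le t_0$ there are polynomials $p,q$, with at most $m$ terms each, that satisfy the hypotheses of Lemma 3.5 with $M=2$ and $\varepsilon=Ct^r$. Moreover $p(1)\le2$, and for some $j$ we have $p_j\ge t/2$ and $q_j=0$.*

**Proof.** Note that $N$ is even and $N\ge r$. We first allow negative exponents. Let $J=\{r-N,\dots,r-1\}$ and $J_+=\{j\in J:j<0,\ r-j\text{ even}\}$. Consider

$$f_t(u)=\sum_{j\ge r}\frac{t^{j-r}u^j}{j!}+e^{tu}\sum_{j\in J_+}x_ju^j+\sum_{j\in J\setminus J_+}x_ju^j.$$

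Requiring a zero of order at least $N$ at $u=1$ gives $N$ linear equations in the $N$ unknowns $x_j$, with coefficients continuous in $t$. At $t=0$ the system is nonsingular, because a nonzero polynomial of degree less than $N$ has no zero of order $N$. Its solution is

$$f_0(u)=\frac{u^{r-N}(u-1)^N}{r!},\qquad x_j=\frac{(-1)^{r-j}}{r!}\binom N{r-j}.$$

For small $t$ the solution therefore exists, is bounded and has the same signs. Set

$$q(u)=1+t^r\sum_{j\in J_+}x_ju^j,\qquad p(u)=\sum_{j=0}^{r-1}\frac{t^ju^j}{j!}-t^r\sum_{j\in J\setminus J_+}x_ju^j.$$

Then $q(u)e^{tu}-p(u)=t^rf_t(u)$. For small $t$ all coefficients are nonnegative, $1/2\le p(1)\le2$, $p_1\ge t/2$ and $q_1=0$.

As $j$ runs over the negative elements of $J$, $r-j$ runs over $r+1,\dots,N$. Of these integers, $m-r$ are odd and $m-2\lfloor r/2\rfloor$ are even. So $p$ has $m$ terms and $q$ has at most $m-1$.

Finally, multiply $p$ and $q$ by $u^{N-r}$ to obtain polynomials of degree less than $N$. The $N$th derivative of $u^{N-r}f_t(u)$ is bounded in absolute value by $Ce^{2u}$ on $u\ge0$, uniformly in $t\le t_0$. Taylor's theorem gives (3.1). ∎

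### 3.2. Stability of the parameters

We now show that these examples are the worst possible for the weights and the scale. The use of nonnegative test functions that vanish on the atoms of one mixture is familiar from moment methods. See Lindsay (1989) and Wu and Yang (2020).

**Proposition 3.8.** *Let $(\alpha,\theta),(\alpha',\theta')\in\Phi_{m,K}$ have densities $h,h'$ and distribution functions $H,H'$. Put $d=\int|h-h'|$. There is $c_1\in(0,1]$, depending only on $m$, such that:*

*(a) $d\le4m\sup_x|H(x)-H'(x)|$;*

*(b) $\delta(\theta,\theta')\le Cd^{1/m}$;*

*(c) if $d\le c_1K^{-m}$, then $\|\alpha-\alpha'\|_1\le C\psi(d,K)$.*

**Proof.** By symmetry and rescaling, assume $\theta\ge\theta'=1$, and write $\delta=1-1/\theta$. Expanding $e^{\delta x}$ gives the known change-of-scale identity (Willmot and Woo, 2007)

$$g(x;a,\theta)=\sum_{j\ge0}b_a(j)\,g(x;a+j,1),\qquad b_a(j)=\binom{a+j-1}j(1-\delta)^a\delta^j.$$

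Let $A=\operatorname{supp}\alpha$ and $B=\operatorname{supp}\alpha'$. For all $k\ge1$ put $\tilde\alpha_k=\sum_{a\in A,\,a\le k}\alpha_ab_a(k-a)$ and $\nu_k=\tilde\alpha_k-\alpha'_k$. Then

$$h-h'=\sum_{k\ge1}\nu_k\,g(\cdot\,;k,1),\qquad \nu_k=\tilde\alpha_k\ge0\ \text{ for }k\notin B.$$

If $\operatorname{Re}(1/z)\ge1$, the function $e^{(1-1/z)x}$ has modulus at most one, and its integral against $g(x;k,1)$ is $z^k$. For $\kappa\ge1$ and $|\varphi|\le\kappa^{-1/2}$ we have $\cos\varphi\ge1-1/(2\kappa)\ge e^{-1/\kappa}$. Taking $z=e^{-1/\kappa+i\varphi}$ yields

$$\Big|\sum_k\nu_ke^{-k/\kappa}e^{ik\varphi}\Big|\le d,\qquad \kappa\ge1,\quad|\varphi|\le\kappa^{-1/2}. \tag{3.4}$$

*Part (a).* The power series $e^x(h-h')(x)$ has at most $m$ negative coefficients, hence at most $2m$ changes of sign. By Descartes' rule for power series (Pólya and Szegő, 1976, Part V), it has at most $2m$ positive zeros unless it vanishes identically. Integrating between consecutive zeros proves (a).

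*Part (b).* Choose $a$ with $\alpha_a\ge1/m$. Put $\kappa=a\theta$, $\omega_0=1/(m\sqrt\kappa)$ and

$$F(k)=\frac1{\omega_0}\int_0^{\omega_0}\prod_{b\in B}\sin^2\frac{\omega(k-b)}2\,d\omega.$$

The integrand is a combination of exponentials $e^{ik\varphi}$ with $|\varphi|\le\kappa^{-1/2}$, and its coefficients have absolute sum at most one. Also $F\ge0$, and $F=0$ on $B$. If $Z$ has distribution $b_a$, then (3.4) gives

$$E\big[e^{-(a+Z)/\kappa}F(a+Z)\big]\le md. \tag{3.5}$$

For $j\ne0$ and $0<\xi<1$, the proportion of $\omega\in[0,\omega_0]$ with $|\sin(\omega j/2)|<\xi\min(1,\omega_0|j|)$ is at most $14\xi$. This follows from $|\sin x|\ge(2/\pi)\operatorname{dist}(x,\pi\mathbb Z)$. Taking $\xi=1/(28m)$ and a union bound over $B$, we get

$$F(k)\ge c\min\{1,\operatorname{dist}(k,B)^2/\kappa\}^m. \tag{3.6}$$

We claim that a Poisson variable $Z_u$ with mean $u\le2\kappa$ satisfies

$$E\big[e^{-(a+Z_u)/\kappa}F(a+Z_u)\big]\ge c(u/\kappa)^m. \tag{3.7}$$

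If $u\le64m^2$, choose $j\in\{0,\dots,m\}$ with $a+j\notin B$. Then $P(Z_u=j)\ge cu^m$, and (3.7) follows from (3.6) and $a\le\kappa$.

If $u>64m^2$, at most $\sqrt u/4$ integers lie within $\sqrt u/(16m)$ of $B$. Each value of $Z_u$ has probability at most $u^{-1/2}$, and $P(Z_u>2u)\le1/2$. So with probability at least $1/4$, both $Z_u\le4\kappa$ and $\operatorname{dist}(a+Z_u,B)\ge\sqrt u/(16m)$. Again (3.7) follows from (3.6).

The negative binomial variable $Z$ is Poisson with random mean $u=(\theta-1)G$, where $G$ has density $g(\cdot\,;a,1)$. Here $u/\kappa=\delta G/a$, and $P(a/2\le G\le2a)$ is bounded below uniformly in $a$. Conditioning on $G$ and combining (3.5) with (3.7) gives $d\ge c\delta^m$.

*Part (c).* By (b), $\eta:=K\delta\le Cc_1^{1/m}$, which we make small by the choice of $c_1$. For $a\le K$,

$$b_a(0)\ge1-a\delta\ge\tfrac12,\qquad b_a(j)\ge\frac{(a\delta)^j}{2\,j!},\qquad b_a(j+1)\le\eta\,b_a(j). \tag{3.8}$$

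For $a\in A$, let $r_a=\min\{r\ge0:a+r\notin B\}\le m$ and $k_a=a+r_a$. The set $S=B\cup\{k_a:a\in A\}$ has at most $2m$ elements and lies in $[1,K+m]$. It contains $a,\dots,k_a$ for each $a\in A$. Hence (3.8) gives

$$0\le\nu_k\le\sum_{a\in A:\,k_a<k}\nu_{k_a}\eta^{k-k_a},\qquad k\notin S. \tag{3.9}$$

Choose a prime $L$ with $4\pi m\sqrt K\le L\le C\sqrt K$ such that the elements of $S$ are distinct modulo $L$. Such a prime exists. Each of the at most $\binom{2m}2$ positive differences has at most one prime factor this large, and Bertrand's postulate supplies more primes than that when $C$ is large enough.

Put $\zeta=e^{2\pi i/L}$, $\sigma=|\zeta-1|$ and $\mu_k=\nu_ke^{-k/K}$. Then $cK^{-1/2}\le\sigma\le1$, and $|\zeta^x-\zeta^z|\ge\sigma$ for distinct $x,z\in S$. By (3.4),

$$\Big|\sum_k\mu_k\zeta^{lk}\Big|\le d,\qquad|l|\le2m. \tag{3.10}$$

We first bound $\nu$. For $x\in S$ let $W(x)=\prod_{z\in S\setminus\{x\}}|\zeta^x-\zeta^z|\ge\sigma^{2m-1}$. Choose $y\in S$ to maximize $|\mu_y|W(y)$, and call the maximum $D$. Let

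$$T(k)=\prod_{z\in S\setminus\{y\}}(\zeta^k-\zeta^z).$$

For $x\in S$ and $j\ge1$ we have $|T(x+j)|\le(1+j)^{2m}W(x)$. Indeed, a factor with $z\ne x$ has modulus at most $|\zeta^x-\zeta^z|+j\sigma\le(1+j)|\zeta^x-\zeta^z|$. If $x\ne y$, the factor with $z=x$ has modulus at most $j\sigma\le j|\zeta^x-\zeta^y|$, which supplies the remaining factor of $W(x)$. By (3.9), for small enough $\eta$,

$$\sum_{k\notin S}\mu_k|T(k)|\le mD\sum_{j\ge1}\eta^j(1+j)^{2m}\le D/2.$$

Since $T$ vanishes on $S\setminus\{y\}$, (3.10) gives $D/2\le|\sum_k\mu_kT(k)|\le2^{2m}d$. Thus $|\nu_x|\le CK^{m-1/2}d$ for all $x\in S$. Using (3.9) once more,

$$\|\nu\|_1\le CK^{m-1/2}d. \tag{3.11}$$

Because $K^md\le1$, this is at most $C(K^{m-1}d)^{1/2}\le C\psi(d,K)$.

It remains to bound $\|\tilde\alpha-\alpha\|_1\le2\sum_{a\in A}\alpha_a\,a\delta$. Fix $a\in A$ and write $r=r_a$. By (3.8),

$$\alpha_a(a\delta)^r\le C\nu_{k_a}. \tag{3.12}$$

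If $r\le1$, then $\alpha_a\,a\delta\le C\|\nu\|_1$, which we have bounded.

If $r\ge2$, then $B$ contains $\lfloor r/2\rfloor$ disjoint pairs $\{b,b+1\}$. Define

$$V(k)=\prod_{\text{pairs }\{b,b+1\}}\sin\frac{\pi(k-b)}L\,\sin\frac{\pi(k-b-1)}L\ \prod_{\text{other }b\in B}\sin^2\frac{\pi(k-b)}L.$$

The factor belonging to a pair is nonnegative at every integer $k$, because no multiple of $L$ lies strictly between consecutive integers. So $V\ge0$ on the integers, and $V=0$ on $B$. Each pair and each remaining point contributes a trigonometric polynomial of degree one in $2\pi k/L$, and there are at most $m-\lfloor r/2\rfloor$ of these. Hence (3.10) gives $\mu_{k_a}V(k_a)\le\sum_k\mu_kV(k)\le d$. Since $k_a$ differs modulo $L$ from every point of $B$,

$$V(k_a)\ge\{\sin(\pi/L)\}^{2(m-\lfloor r/2\rfloor)}\ge cK^{-(m-\lfloor r/2\rfloor)}.$$

Together with (3.12), this yields

$$\alpha_a\,a\delta\le\{\alpha_a(a\delta)^r\}^{1/r}\le C\big(K^{m-\lfloor r/2\rfloor}d\big)^{1/r}.$$

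Summing over $a\in A$ and using $\|\alpha-\alpha'\|_1\le\|\alpha-\tilde\alpha\|_1+\|\nu\|_1$ proves (c). ∎

### 3.3. Proofs of the theorems

**Proof of the lower bounds in Theorems 3.1–3.3.** We use Le Cam's two-point bound (Tsybakov, 2009, Chapter 2). If two densities have $\rho^2\le1$, the error probabilities of any test between them sum to at least $\frac12(1-\rho^2/2)^{2n}\ge\frac12e^{-2n\rho^2}$. If their parameters are at distance $\Delta$ in a metric, every estimator has risk at least $\frac\Delta4e^{-2n\rho^2}$ at one of them.

Enlarge $a_0$ so that $\rho^2\le1$ for all pairs below. Let $K_0=\max(a_0+2m,4m)$. Unless stated otherwise we apply Lemma 3.5 with $a=K-2m\ge K/2$, so all shapes are at most $K$.

Take the polynomials of Lemma 3.6. By Taylor's theorem they satisfy (3.1) with $N=m+s$, and with $\varepsilon$ and $M$ depending only on $m$. The resulting mixtures lie in $\Phi_{m,K}(w_0)$ for some $w_0>0$ depending only on $m$.

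- For $s=m$ their sets of shapes are disjoint, so their weight vectors are at distance $2$, while $\rho^2\le CK^{-2m}$. This gives $R(n,K)\ge ce^{-Cn/K^{2m}}$ for all $n$, and the necessity in Theorem 3.3(1).
- For $s=m-1$ their orders differ, while $\rho^2\le CK^{-(2m-1)}$. This gives the necessity in Theorem 3.3(2).

For $m=2$, the functions

$$e^{2(u-1)}\qquad\text{and}\qquad\tfrac23u+\tfrac13u^4 \tag{3.13}$$

both have value $1$ and first three derivatives $2,4,8$ at $u=1$. Lemma 3.5 with $t=2$ and $N=4$ gives mixtures of orders one and two with $\rho^2\le CK^{-4}$. Their nonzero weights are at least $1/6$, and we take $w_0\le1/6$. This proves the necessity in Theorem 3.3(3).

Now let $n\ge K^{2m}$ and $2\le r\le m$. Apply Lemma 3.7 with $t=t_0(K^{m-\lfloor r/2\rfloor}/\sqrt n)^{1/r}\le t_0$. Then $\rho^2\le Ct^{2r}K^{-N}\le C/n$, and the weight vectors are at distance at least $t/8$. Maximizing over $r$ gives $R(n,K)\ge c\psi(n^{-1/2},K)$.

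For the scale, use Lemma 3.7 with $r=m$ and $t=t_0n^{-1/(2m)}$, and take $a=a_0$. Then $\rho^2\le C/n$ for all $n$, and the scales are at distance $t/a_0$. ∎

**Proof of the upper bounds in Theorems 3.1–3.3.** Let $D_n$ be the supremum distance between the empirical and true distribution functions. Then $D_n\ge1/(2n)$, and $P(D_n>x)\le2e^{-2nx^2}$ (Massart, 1990). Let $d$ be the $L^1$ distance from $h(\cdot\,;\check\alpha,\check\theta)$ to the true density. By Proposition 3.8(a),

$$d\le4m(2D_n+1/n)\le16mD_n.$$

Therefore $Ed\le Cn^{-1/2}$ and $P(d>c_1K^{-m})\le2e^{-cn/K^{2m}}$. Proposition 3.8(b) and Jensen's inequality give Theorem 3.2. Proposition 3.8(c), with Jensen's inequality applied to each term of $\psi$, gives

$$E\|\check\alpha-\alpha\|_1\le C\psi(n^{-1/2},K)+4e^{-cn/K^{2m}}.$$

This tends to zero when $n/K^{2m}\to\infty$. On $\Phi_{m,K}(w)$, the set $\{k:\check\alpha_k>w/2\}$ equals $\operatorname{supp}\alpha$ whenever $\|\check\alpha-\alpha\|_1<w/2$. This proves the sufficiency statements in Theorem 3.3. ∎

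**Proof of Theorem 3.4.** We use a counting argument in the manner of Barron and Cover (1991). By equivariance, take the true scale to be $1$. Let $h$ be the true density, $k_0\le m$ its order and $\ell_n(f)=\sum_i\log f(X_i)$.

Put $\gamma_n=\frac12n\lambda\log(1/\lambda)$. Then $P_\lambda(0)=0$, and $nP_\lambda(x)=(1+o(1))\gamma_n$ uniformly in $x\in[\lambda,1]$. The assumptions on $\lambda$ imply $n\lambda+\log n=o(\gamma_n)$.

The likelihood equation for $\theta$ gives $\bar X/K\le\hat\theta\le\bar X$, where $\bar X$ is the sample mean. Since $h\le1$ and $EX_1\le K\le n$, we have $n^{-2}\le\bar X\le n^2$ with probability at least $1-2/n$. On this event $\hat\theta\in[n^{-3},n^2]$.

Consider any mixture $h'$ of order $k$ with scale in this interval. Round its scale up to a geometric grid of ratio $e^{1/n^2}$. Round its weights up to multiples of $n^{-2}$ and renormalize. Since $g(x;j,\theta')\le(\theta''/\theta')^jg(x;j,\theta'')$ for $\theta'\le\theta''$, the resulting density $f$ satisfies

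$$h'\le e^{2/n}f,\qquad\text{and hence}\qquad\int|h'-f|\le C/n.$$

For large $n$, at most $n^{6k}$ densities $f$ arise in this way. For each of them, $E\exp\{\frac12(\ell_n(f)-\ell_n(h))\}\le e^{-n\rho^2(f,h)/2}$. By Markov's inequality and a union bound, with probability at least $1-2/n$,

$$\ell_n(f)-\ell_n(h)\le-n\rho^2(f,h)+14k\log n \tag{3.14}$$

simultaneously for all $k\ge1$ and all such $f$.

The weights $(1-k_0\lambda)\alpha_j+\lambda$, $j\in\operatorname{supp}\alpha$, are admissible in (2.1). With scale $1$ they give log-likelihood at least $\ell_n(h)-2mn\lambda$ for large $n$. Let $\hat k$ be the order of the maximizer and $f$ its rounded density. Comparing the two values of (2.1) and using (3.14),

$$n\rho^2(f,h)+(1-o(1))\,\hat k\,\gamma_n\le(k_0+o(1))\,\gamma_n.$$

The $o(1)$ terms are deterministic and uniform. Hence, for large $n$, $\hat k\le k_0$ and

$$\int|h(\cdot\,;\hat\alpha,\hat\theta)-h|\le2\rho(f,h)+C/n\le Cd_n.$$

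In particular $(\hat\alpha,\hat\theta)\in\Phi_{m,K}$, and Proposition 3.8 gives both error bounds. If $K^md_n\to0$, then $\psi(d_n,K)\to0$. On $\Phi_{m,K}(w)$ this forces $\operatorname{supp}\alpha\subseteq\operatorname{supp}\hat\alpha$, and equality follows from $\hat k\le k_0$. ∎

**Remark 3.9 (known scale).** If $\theta$ is known, the threshold for the weights is $K^{2m-1}$. For sufficiency, (3.11) holds for every $d$ when $\delta=0$. For necessity, apply Lemma 3.5 with $t=0$ to the odd and even parts of $(1+u)^{2m-1}$. This exponent is familiar from sparse super-resolution on a grid (Donoho, 1992; Demanet and Nguyen, 2015). An unknown scale thus multiplies the required sample size by a factor of order $K$.

**Remark 3.10 (truncation).** The lower bounds persist under left truncation at a fixed point $l$, with $K_0$ and the constants also depending on $l$. Our examples have $P(X>l)\ge e^{-l}$, so conditioning on $X>l$ multiplies $\rho$ by at most $2e^{l/2}$. The upper bounds are proved only for untruncated data.

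**Remark 3.11 (the remaining gap).** For the order alone and $m\ge3$, Theorem 3.3 leaves a factor $K$ between the necessary and the sufficient condition. The exponent would be $2m$ if there were $t>0$ and polynomials $p,q$, with $m$ and $m-1$ positive terms, such that $q(u)e^{tu}-p(u)$ has a zero of order $2m$ at $1$. For given integer exponents, this imposes one more equation than there are free real parameters. The pair (3.13) is a solution for $m=2$. We do not know whether solutions exist for larger $m$.
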